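# Global Convergence of Learning Under Triage at Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive model that can hand some instances to human experts should be trained together with the policy that selects those instances. The joint problem is not convex, even for strongly convex losses, and the global guarantee of Okati, De and Gomez-Rodriguez leaves a suboptimality gap that does not shrink with training. In this work, we first compute the exact worst-case gap of their alternating algorithm. Then, under the same assumptions, we show that accumulating randomly perturbed triage scores and restarting drives the gap to zero, at a rate independent of the dimension. Our main result makes this rate polynomial under a standard margin condition. If the scores of an optimal model have density at most $\rho$ near the triage threshold, then $\varepsilon^{-K/2-o(1)}$ training steps suffice to come within $\varepsilon$ of the global optimum. Here $K=\rho H^2/((1-b)\mu)$, the loss is $H$-Lipschitz and $\mu$-strongly convex, and $b$ is the level of triage. Finally, we prove that every algorithm needs $\Omega(\varepsilon^{-d/2})$ steps for each positive integer $d<K$, and we give matching bounds on the logarithm of the number of steps when the margin condition is weaker or absent.

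## 1 Introduction

In learning under algorithmic triage, a fraction of the instances, at most $b$, is predicted by human experts and the rest by a model (Raghu et al., 2019; De et al., 2020). The best model depends on which instances it keeps, and the best choice of instances depends on the model.

Okati, De and Gomez-Rodriguez (2021) showed that, for a fixed model, it is optimal to threshold the model loss minus the human loss. They proposed to alternate between thresholding and retraining. Their global convergence theorem (Section 4 of their paper) considers $H$-Lipschitz losses with Hessian between $\mu I$ and $\Lambda I$. It states that, with exact retraining, the limiting loss exceeds the optimum by at most

$$\frac{4H^2\Lambda}{\mu^2(1-b)^2}.\tag{1}$$

They left the convergence rate open, and we know of no later improvement of (1). The bound does not vanish with more training, nor as $b\to0$, where the problem becomes convex.

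**Our contributions.** We replace (1) by guarantees that tend to zero, and we show that they are close to the best possible.

I. The worst-case gap of the alternating algorithm is exactly $g(b)H^2/\mu$, for an explicit $g(b)\le\min\{b^2/2,1/8\}$ (Theorem 1).

II. With no additional assumption, a randomized variant reaches any gap $\varepsilon>0$. The number of steps is independent of the dimension, the number of instances and $\Lambda$ (Theorem 3).

III. The number of steps is governed by the mass of instances whose optimal score lies within $u$ of the triage threshold. A bounded density makes it polynomial in $1/\varepsilon$. This is our main result (Theorem 5), and Theorem 6 gives the lower bounds.

| Mass within $u$ of the threshold | Steps that suffice | Steps that are necessary |
|---|---|---|
| arbitrary | $\exp O\big(\frac{b^2\log(e/b)H^2}{(1-b)\mu\varepsilon}\big)$ | same order of exponent, if $b\le\frac12$ and $\Lambda\ge2\mu$ |
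| $\le2\rho u^\alpha$, $\alpha<1$ | $\exp O\big(\varepsilon^{-\frac{1-\alpha}{1+\alpha}}\big)$ | same order of exponent, if $\Lambda>\mu$ |
| $\le2\rho u$ | $\varepsilon^{-K/2-o(1)}$, $K=\frac{\rho H^2}{(1-b)\mu}$ | $\Omega\big(\varepsilon^{-(\lceil K\rceil-1)/2}\big)$, if $\Lambda>\mu$ |
| $\le2\rho u^\alpha$, $\alpha>1$ | $O(\log(1/\varepsilon))$ | not studied |

**Further related work.** De et al. (2020, 2021) treat ridge regression and support vector machines through approximate submodularity. Work on learning to defer mostly studies the consistency of surrogate losses (Mozannar and Sontag, 2020; Montreuil et al., 2026) or the form of optimal constrained rules (Charusaie and Samadi, 2024). For halfspaces, Mozannar et al. (2023) prove hardness and give an integer program.

Our objective is also related to trimmed and clipped losses. Shen and Sanghavi (2019) analyze alternation under generative assumptions, Liu and Jiang (2019) give exact methods in low dimension, and Barratt et al. (2020) and Van Dessel and Glineur (2025) soften the alternation to escape local minima. Dimension-free schemes with exponential dependence on the accuracy are known in clustering (Kumar et al., 2010), and Theorem 3 is of that kind. The margin condition is that of Mammen and Tsybakov (1999). It is usually used to obtain fast statistical rates (Audibert and Tsybakov, 2007; Levrard, 2018), whereas here it controls the cost of global optimization.

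We borrow several tools. The algorithm uses exponential weights with a hint (Freund and Schapire, 1997; Rakhlin and Sridharan, 2013) and perturbed leaders (Kalai and Vempala, 2005; Devroye et al., 2013). Its analysis is inspired by stochastic localization, read as a Gaussian channel (Eldan, 2013; El Alaoui and Montanari, 2022). The lower bounds use the hidden-bump method of Nemirovski and Yudin (1983).

## 2 Strongly Convex Learning under Triage

Let $x\sim P$ be a feature vector, $y$ its label, $h$ the human prediction and $m_\theta$, $\theta\in\Theta$, the model. Define the model loss, the human loss and the *score* by

$$f_x(\theta)=\mathbb E_{y|x}[\ell(m_\theta(x),y)],\qquad c(x)=\mathbb E_{y,h|x}[\ell(h,y)],\qquad s_\theta(x)=f_x(\theta)-c(x).$$

Fix $b\in(0,1)$ and let $\Pi_b$ be the set of measurable policies $\pi:\mathcal X\to[0,1]$ with $\mathbb E_x[\pi]\le b$. The goal is to minimize

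$$L(\pi,\theta)=\mathbb E_x\big[(1-\pi(x))f_x(\theta)+\pi(x)c(x)\big]$$

over $\Pi_b\times\Theta$. We work under the hypotheses of (1), which force $\Theta$ to be bounded:

> **(A)** The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and the losses are integrable in $x$. Each $f_x$ is $\mu$-strongly convex on $\Theta$, with a $\Lambda$-Lipschitz gradient of norm at most $H$.

We abbreviate $\nu=(1-b)\mu$, $R=bH/\mu$ and $\xi=\log(e/b)$. Since $L(\pi,\cdot)$ is $\nu$-strongly convex, it has a unique minimizer $\mathrm{Train}(\pi)$. The model trained for full automation is $\theta_0=\mathrm{Train}(0)$.

For an integrable function $S$, call $t\ge0$ a *threshold* of $\pi\in\Pi_b$ for $S$ if $t(b-\mathbb E_x\pi)=0$ and, almost surely, $\pi=1$ where $S>t$ and $\pi=0$ where $S<t$. Such a policy maximizes $\mathbb E_x[\pi S]$, because for every $\pi'\in\Pi_b$,

$$\mathbb E_x[(\pi'-\pi)S]=\mathbb E_x[(\pi'-\pi)(S-t)]+t\,\mathbb E_x[\pi'-\pi]\le0 .$$

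One such policy, which we denote $\mathrm{Hard}(S)$, takes the least $t\ge0$ with $P(S>t)\le b$ and a suitable constant value on $\{S=t\}$. This is the rule of Okati et al., randomized on ties. If $P$ has no atoms, the ties can be split deterministically.

Let $F(\theta)=L(\mathrm{Hard}(s_\theta),\theta)$. This function is Lipschitz, so it has a minimizer $\theta^*$. We write $s^*=s_{\theta^*}$, $\pi^*=\mathrm{Hard}(s^*)$ and

$$\mathrm{gap}(\theta)=F(\theta)-F(\theta^*).$$

This is the quantity bounded in (1). Note that $\theta^*=\mathrm{Train}(\pi^*)$. Some of our results use a margin condition with parameters $\alpha,\rho,u_0>0$:

> **(M)** For some minimizer $\theta^*$ and some threshold $t^*$ of $\pi^*$ for $s^*$, we have $P(|s^*-t^*|\le u)\le2\rho u^\alpha$ for all $0<u\le u_0$.

If $s^*$ has density at most $\rho$ near $t^*$, then (M) holds with $\alpha=1$. The condition concerns a single optimal model, so $F$ may have many other local minima.

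We measure cost in *steps*. In one step, an algorithm chooses $\pi\in\Pi_b$ and receives $\mathrm{Train}(\pi)$. It then chooses $\theta\in\Theta$ and receives $f_x(\theta)$ and $\nabla f_x(\theta)$ for all $x$. It knows $P$, $c$, $\Theta$ and the constants, and it may randomize. An iteration of Okati et al. is one step.

Let $T(\varepsilon)$ be the least number of steps with which some algorithm attains $\mathrm{gap}\le\varepsilon$ with probability at least $1/2$, on all problems satisfying (A), in all dimensions. Define $T_M(\varepsilon)$ likewise for (A) and (M). A step reveals $F(\theta)$, so repetition reduces the failure probability geometrically.

## 3 On the Gap Left by Alternating Between Models and Policies

The algorithm of Okati et al. starts from $\theta_0$ and sets $\theta_{t+1}=\mathrm{Train}(\mathrm{Hard}(s_{\theta_t}))$. The following theorem gives its exact worst case. All proofs are in Appendix A.

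**Theorem 1.** *Under (A), every $\theta\in\Theta$ has $\mathrm{gap}(\theta)\le H^2/(2\mu)$. Moreover, for all $t$,*

$$\mathrm{gap}(\theta_t)\le \mathrm{gap}(\theta_0)\le g(b)\frac{H^2}{\mu},\qquad g(b)=\begin{cases}\dfrac{b^2}{2(1+b)}&\text{if } b\le\frac{\sqrt5-1}2,\\[2mm] \dfrac{(1-b)(2b-1)}{2b^2}&\text{if }\frac{\sqrt5-1}2\le b\le\frac23,\\[2mm] \dfrac18&\text{if } b\ge\frac23.\end{cases}$$

*For all $b$, $H$ and $\mu\le\Lambda$, the supremum of $\lim_t\mathrm{gap}(\theta_t)$ over problems satisfying (A) equals $g(b)H^2/\mu$.*

This improves (1) by a factor of at least $128\Lambda/\mu$. Okati et al. also showed that training for full automation can be suboptimal under triage, and Theorem 1 says by how much. In the worst case, alternation recovers none of this loss, so a vanishing gap requires a different algorithm.

## 4 How To Reach the Global Optimum Under Triage

We keep the retraining step and change the function that is thresholded. For $v\in\mathbb R^d$, define the *perturbed score*

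$$s_{\theta,v}(x)=s_\theta(x)+\langle\nabla f_x(\theta),v\rangle .$$

Also let $\mathrm{Soft}(S)=1/(1+e^{t-S})$, where $t\ge0$ is the least value for which this policy lies in $\Pi_b$. Our algorithm consists of two procedures, with all random draws independent.

> **Explore$(k)$**, for an integer $k\ge1$.
>
> 1. Set $n=\lceil k^2\xi\rceil$, $\eta=1/(4kHR)$ and $A_0=0$.
> 2. For $t=1,\dots,n$: set $\pi_t=\mathrm{Soft}(A_{t-1}+\eta s_{\theta_0})$ and $\hat\theta_t=\mathrm{Train}(\pi_t)$, draw $v_t\sim\mathcal N(0,R^2I)$, and set $A_t=A_{t-1}+\eta s_{\hat\theta_t,v_t}$.
> 3. Return one of $\hat\theta_1,\dots,\hat\theta_n$ uniformly at random.

> **Anneal$(\vartheta_0,\sigma_0,q,J)$**, for $q>1$.
>
> 1. Set $\sigma_j=\sigma_0q^{-j}$, $w_0=\sigma_0^{-2}$, and $w_j=\sigma_j^{-2}-\sigma_{j-1}^{-2}$ for $j\ge1$.
> 2. For $j=0,\dots,J$: draw $v_j\sim\mathcal N(0,I/w_j)$, and set $S_j=\sigma_j^2\sum_{i\le j}w_i\,s_{\vartheta_i,v_i}$ and $\vartheta_{j+1}=\mathrm{Train}(\mathrm{Hard}(S_j))$.
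> 3. Return $\vartheta_{J+1}$.

To analyze them, we compare a true run with a *guided* run, in which each perturbation has mean $\theta^*$ minus the current iterate. The guided run approaches $\theta^*$. The relative entropy between the two runs is a weighted sum of its squared distances to $\theta^*$, and the dimension does not appear in this sum. A bound on the convergence of the guided run therefore gives a lower bound on the success probability of the true one.

**Proposition 2.** *Assume (A) and fix any minimizer $\theta^*$. With probability at least $\exp(-30k\xi/(1-b))$, the output $\theta$ of Explore$(k)$ satisfies*

$$\mathrm{gap}(\theta)+\frac\nu2\|\theta-\theta^*\|^2\le\frac{14\,b^2H^2}{\mu k}.$$

Keeping the best of several runs removes the gap in (1) with no new assumption.

**Theorem 3.** *For every $\varepsilon>0$,*

$$\log T(\varepsilon)\le\frac{500\,b^2\log(e/b)\,H^2}{(1-b)\,\mu\,\varepsilon}.$$

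Under (M), it is enough to explore to a constant accuracy and then anneal. Put

$$K=\frac{\rho H^2}{(1-b)\mu}.$$

**Proposition 4.** *Assume (A) and (M), and fix $q\in(1,2]$ and $\delta\in(0,1/2]$. There are $\bar\sigma\in(0,1]$ and $C$, depending only on $q,\delta,b,H,\mu,\Lambda,\alpha,\rho,u_0$, with the following property. If $\|\vartheta_0-\theta^*\|\le\sigma_0\le\bar\sigma$ and $J\ge0$, then Anneal returns a model with gap at most $C\sigma_J^{1+\alpha}$ with probability at least $\exp(-\mathcal K/(1-\delta))$, where*

$$\mathcal K=\begin{cases}C\sigma_J^{\alpha-1}&\text{if }\alpha<1,\\ C+q^3K\log(1/\sigma_J)&\text{if }\alpha=1,\\ C&\text{if }\alpha>1.\end{cases}$$

Combining the two propositions gives our main result.

**Theorem 5.** *Let $\varepsilon\le1/2$. Keeping the best of independent runs of Explore followed by Anneal gives*

$$T_M(\varepsilon)\le\begin{cases}\exp\big(C\varepsilon^{-(1-\alpha)/(1+\alpha)}\big)&\text{if }\alpha<1,\\ C_\gamma\,\varepsilon^{-K/2-\gamma}\ \text{ for every }\gamma>0&\text{if }\alpha=1,\\ C\log(1/\varepsilon)&\text{if }\alpha>1.\end{cases}$$

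*The constants depend only on $b,H,\mu,\Lambda,\alpha,\rho,u_0$ and, where indicated, $\gamma$.*

For comparison, grid search minimizes a smooth function of $d$ variables with about $\varepsilon^{-d/2}$ evaluations. When the scores have a bounded density, $K$ takes the place of $d$, however many parameters the model has.

## 5 On the Number of Steps Any Algorithm Needs

We now show that these rates cannot be substantially improved.

**Theorem 6.** *Assume $\Lambda>\mu$.*

*(i) There is an absolute constant $\kappa>0$ such that, if $b\le1/2$, $\Lambda\ge2\mu$ and $\varepsilon\le\kappa b^2H^2/\mu$, then*

$$\log T(\varepsilon)\ge\kappa\,\frac{b^2\log(e/b)H^2}{\mu\varepsilon}.$$

*(ii) If $\alpha<1$, then $\log T_M(\varepsilon)=\Omega(\varepsilon^{-(1-\alpha)/(1+\alpha)})$ as $\varepsilon\to0$.*

*(iii) If $\alpha=1$ and $d<K$ is a positive integer, then $T_M(\varepsilon)=\Omega(\varepsilon^{-d/2})$ as $\varepsilon\to0$. This holds even if the scores of every model have density at most $\rho$.*

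For $\alpha=1$, the optimal exponent thus lies between $(\lceil K\rceil-1)/2$ and $K/2$. The two ends meet as $K$ decreases to any positive integer. In particular, the coefficient $1/2$ of $K$ in Theorem 5 cannot be lowered.

## 6 Conclusions

We have found the exact worst case of alternating training under triage, and we have shown that perturbing and accumulating the scores removes the gap. The cost does not depend on the dimension, and it is polynomial in $1/\varepsilon$ when the optimal scores have a bounded density at the threshold.

Several questions remain. For $\alpha=1$, our upper and lower exponents can differ by up to $1/2$. The constants in Theorem 5 may be very large, and we have not tested the algorithm on data. Finally, like (1), our results concern optimization with exact retraining and known conditional losses. They do not cover the error of estimating the triage policy from samples.

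## A Proofs

In examples we specify bounded $f_x$ and $c$ directly. Adding a common constant makes them positive and changes no score or gap. They are then realized by $y=0$, $\ell(\hat y,y)=|\hat y-y|$, $m_\theta(x)=f_x(\theta)$ and $h=c(x)$.

### Proof of Theorem 1

By rescaling $\theta$ and the losses, assume $H=\mu=1$. Fix $\theta\in\Theta$ and put

$$r=\|\theta-\theta^*\|,\qquad \beta=\mathbb E_x\pi^*,\qquad \delta_x=f_x(\theta)-f_x(\theta^*).$$

Strong convexity at each of the two points, with the gradient bound, gives $|\delta_x|\le r-r^2/2$. Therefore

$$\mathrm{gap}(\theta)\le\mathbb E_x[(1-\pi^*)\delta_x]\le(1-\beta)(r-r^2/2)\le1/2.\tag{2}$$

For $\theta=\theta_0$, optimality of $\theta_0$ gives $\mathbb E_x\delta_x\le-r^2/2$. Hence also

$$\mathrm{gap}(\theta_0)\le\beta(r-r^2/2)-r^2/2.\tag{3}$$

By (3), and by the average of (3) with the second bound in (2), $\mathrm{gap}(\theta_0)$ is at most both

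$$p_1(r)=br-(1+b)r^2/2\qquad\text{and}\qquad p_2(r)=(r-r^2)/2 .$$

Their maxima are $b^2/(2(1+b))$ and $1/8$, which settles the first and third ranges of $b$. In the middle range, $r_b=(2b-1)/b$ lies in $[b/(1+b),1/2]$. So $p_2$ increases up to $r_b$, $p_1$ decreases after $r_b$, and $p_1(r_b)=p_2(r_b)=g(b)$. The gap does not increase along the iterates, because $F(\theta_{t+1})\le L(\mathrm{Hard}(s_{\theta_t}),\theta_{t+1})\le F(\theta_t)$.

For sharpness, now set

$$\beta=\min\{b,2/3\},\qquad r=\max\Big\{\frac\beta{1+\beta},\frac{2\beta-1}\beta\Big\},\qquad a=\frac{\beta(1-r)}{1-\beta}\in[0,1].$$

Let $\Theta=[0,r]$ and take two instances. The first has mass $\beta$, model loss $\theta^2/2+(1-r)\theta$ and human loss $\tau>0$. The second has mass $1-\beta$, model loss $\theta^2/2-a\theta$ and human loss $1$. Then (A) holds, and $\theta_0=0$ because $\mathbb E_xf_x(\theta)=\theta^2/2$.

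Both scores at $0$ are negative, so $\theta_t=0$ for all $t$ and $F(0)=0$. Deferring the first instance at $\theta=r$ costs

$$\beta\tau-\beta r+(1+\beta)r^2/2=\beta\tau-g(b).$$

Let $\tau\to0$. ∎

### Two lemmas used by both procedures

Define

$$\mathcal R(\theta)=\mathrm{gap}(\theta)+\frac\nu2\|\theta-\theta^*\|^2,\qquad D_\theta(x)=f_x(\theta^*)-f_x(\theta)-\langle\nabla f_x(\theta),\theta^*-\theta\rangle .$$

By (A), $\frac\mu2\|\theta-\theta^*\|^2\le D_\theta\le\frac\Lambda2\|\theta-\theta^*\|^2$. For every $v$,

$$s_{\theta,\ \theta^*-\theta+v}(x)=s^*(x)-D_\theta(x)+\langle\nabla f_x(\theta),v\rangle.\tag{4}$$

**Lemma 7.** *If $\pi\in\Pi_b$ and $\theta=\mathrm{Train}(\pi)$, then*

*(a) $\|\theta-\theta_0\|\le R$;*

*(b) $\mathcal R(\theta)\le\mathbb E_x[(\pi^*-\pi)s^*]$;*

*(c) $\mathcal R(\theta)\le\mathbb E_x[(\pi^*-\pi)(s^*-D_\theta)]$.*

*Proof.* Strong convexity and first-order optimality of $\theta_0$, followed by first-order optimality of $\theta$, give

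$$\mu\|\theta-\theta_0\|^2\le\langle\mathbb E_x\nabla f_x(\theta),\theta-\theta_0\rangle\le\langle\mathbb E_x[\pi\nabla f_x(\theta)],\theta-\theta_0\rangle\le bH\|\theta-\theta_0\|.$$

This is (a). Next, $\langle\nabla_\theta L(\pi,\theta),\theta^*-\theta\rangle\ge0$ and $L(\pi,\theta)\ge F(\theta)$, so

$$\mathbb E_x[(\pi^*-\pi)s^*]=L(\pi,\theta^*)-F(\theta^*)\ge\mathrm{gap}(\theta)+\mathbb E_x[(1-\pi)D_\theta].$$

This gives (b). Subtracting $\mathbb E_x[(\pi^*-\pi)D_\theta]$ from both sides turns the last term into $\mathbb E_x[(1-\pi^*)D_\theta]$, which gives (c). ∎

**Lemma 8.** *Under $\mathbb P$, let $v_j\sim\mathcal N(0,I/w_j)$ be finitely many independent vectors. Under $\mathbb Q$, let $v_j=a_j+W_j/\sqrt{w_j}$, where the $W_j$ are independent standard Gaussian vectors and $a_j$ is a bounded function of the earlier $v_i$. Then*

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac12\sum_jw_j\,\mathbb E_{\mathbb Q}\|a_j\|^2,$$

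*and every event $E$ with $\mathbb Q(E)>0$ satisfies*

$$\mathbb P(E)\ge\exp\Big(-\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(E)}\Big).$$

*Proof.* The identity is the chain rule for relative entropy. Data processing applied to the indicator of $E$ gives $\mathrm{KL}\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$. ∎

### Proof of Proposition 2

Let $\mathrm{ent}$ be the binary entropy and put

$$\Phi(S)=\sup_{\pi\in\Pi_b}\mathbb E_x[\pi S+\mathrm{ent}(\pi)].$$

We have $\mathrm{ent}(p)\le p\log(e/p)$, and the right side is concave and increasing on $[0,1]$. Hence $\Phi(0)\le b\xi$.

Let $\pi=\mathrm{Soft}(S)$ have offset $\tau$, so that $\tau(b-\mathbb E_x\pi)=0$. The identity $\max_p\{pz+\mathrm{ent}(p)\}=\log(1+e^z)$ gives

$$\Phi(S')\le\tau b+\mathbb E_x\log(1+e^{S'-\tau})$$

for every $S'$. At $S'=S$, equality is attained by $\pi$. It follows that, for bounded $U$ and integrable $U'$,

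$$\Phi(S+U)-\Phi(S)\le\mathbb E_x\log\big(1+\pi(e^U-1)\big)\le\mathbb E_x[\pi(e^U-1)],$$

$$\Phi(S)-\Phi(S-U')\le\mathbb E_x[\pi U'].$$

Apply these with $S=A_{t-1}+\eta s_{\theta_0}$, $U'=\eta s_{\theta_0}$ and $U=U_t:=\eta(s_{\hat\theta_t,v_t}-s_{\theta_0})$. Sum over $t$ and use $\Phi(A_n)\ge\mathbb E_x[\pi^*A_n]$. This yields

$$\eta\sum_t\mathbb E_x\big[(\pi^*-\pi_t)s_{\hat\theta_t,v_t}\big]\le b\xi+\sum_t\mathbb E_x\big[\pi_t(e^{U_t}-1-U_t)\big].\tag{5}$$

Let $\mathbb Q$ be the law under which $v_t=\theta^*-\hat\theta_t+RW_t$, with the returned index still uniform and independent. Both $\pi_t$ and $\hat\theta_t$ are determined before $W_t$. By (4) and Lemma 7(c), the left side of (5) has $\mathbb Q$-expectation at least $\eta\sum_t\mathbb E_{\mathbb Q}\mathcal R(\hat\theta_t)$.

Put $a=\eta HR=1/(4k)$. Lemma 7(a) applies to both $\hat\theta_t$ and $\theta^*$. So, given the past, $U_t(x)$ is Gaussian with mean $m$ and variance $v$, where $|m|\le3a$ and $v\le a^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional expectation of $e^{U_t}-1-U_t$ is

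$$e^{m+v/2}-1-m\le v/2+(m+v/2)^2\le11a^2.$$

Therefore

$$\frac1n\sum_t\mathbb E_{\mathbb Q}\mathcal R(\hat\theta_t)\le bHR\Big(\frac{4k\xi}n+\frac{11}{4k}\Big)\le\frac{7\mu R^2}k .$$

By Markov's inequality, the output has $\mathcal R\le14\mu R^2/k$ with $\mathbb Q$-probability at least $1/2$. The same estimate, with $n\le2k^2\xi$, gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac1{\nu R^2}\sum_t\mathbb E_{\mathbb Q}\mathcal R(\hat\theta_t)\le\frac{14k\xi}{1-b}.$$

By Lemma 8, the true probability is at least $\frac14e^{-28k\xi/(1-b)}\ge e^{-30k\xi/(1-b)}$. Finally, $\mu R^2=b^2H^2/\mu$. ∎

### Proof of Theorem 3

If $\varepsilon\ge\mu R^2/2$, then $\theta_0$ suffices by Theorem 1, and it costs one step. Otherwise take $k=\lceil14\mu R^2/\varepsilon\rceil\le15\mu R^2/\varepsilon$ and $z=k\xi/(1-b)\ge1$. The best of $\lceil e^{30z}\rceil$ runs succeeds with probability at least $1-1/e$. The number of steps is at most $1+4z^2e^{30z}\le e^{33z}$. ∎

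### Proof of Proposition 4

Throughout, $C$ denotes constants that depend only on the parameters listed in the proposition. In particular, they do not depend on $\sigma_0\le1$, $j$, $J$ or $d$. For integrable $U$, define

$$\Gamma(U)=\max_{\pi\in\Pi_b}\mathbb E_x[(\pi-\pi^*)(s^*+U)].$$

This functional is convex and nonnegative. For a random function $U$, define the seminorm

$$[U]=\sup_x\big(\mathbb E|U(x)|^{2+\alpha}\big)^{1/(2+\alpha)},$$

where $\mathbb E$ averages over the randomness of $U$. With $Z\sim\mathcal N(0,I)$, put

$$\phi(\sigma)=\mathbb E\,\Gamma\big(x\mapsto\sigma\langle\nabla f_x(\theta^*),Z\rangle\big).$$

**Lemma 9.** *Under (A) and (M):*

*(a) if $\theta=\mathrm{Train}(\mathrm{Hard}(s^*+U))$, then $0\le(q-1)\mathcal R(\theta)\le\Gamma(qU)-q\Gamma(U)$;*

*(b) $\mathbb E\,\Gamma(U)\le C[U]^{1+\alpha}$;*

*(c) if $\alpha=1$, then $\phi(\sigma)\le\rho H^2\sigma^2/2+C\sigma^3$.*

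*Proof.* The policy $\pi=\mathrm{Hard}(s^*+U)$ attains $\Gamma(U)$. Hence

$$\Gamma(qU)\ge\mathbb E_x[(\pi-\pi^*)(s^*+qU)]=q\Gamma(U)+(q-1)\mathbb E_x[(\pi^*-\pi)s^*],$$

and Lemma 7(b) gives (a).

By (M), ties have probability zero, so $1-2\pi^*\in\{\pm1\}$ almost surely. Every $\pi\in\Pi_b$ has $t^*\mathbb E_x[\pi-\pi^*]\le0$. Replacing $s^*$ by $s^*-t^*$ and maximizing pointwise therefore gives

$$\Gamma(U)\le\mathbb E_x\big((1-2\pi^*)U-|s^*-t^*|\big)_+ .$$

Suppose that, for all $x$, each of $U(x)$ and $-U(x)$ exceeds $u$ with probability at most $\tau(u)$. By Tonelli's theorem,

$$\mathbb E\,\Gamma(U)\le\int_0^\infty\tau(u)\,P(|s^*-t^*|\le u)\,du .$$

For (b), take $\tau(u)=\min\{1,([U]/u)^{2+\alpha}\}$ and bound the probability by $\max\{2\rho,u_0^{-\alpha}\}u^\alpha$. For (c), take $\tau(u)=\Pr(\sigma HZ_1>u)$ and bound the probability by $2\rho u+(u/u_0)^2$. Then use $\int_0^\infty2u\,\tau(u)\,du=\sigma^2H^2/2$. ∎

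*Step 1: the guided run.* Put $\zeta=\min\{\alpha,1\}/2$ and

$$I_j=\frac12\sum_{i\le j}w_i\|\vartheta_i-\theta^*\|^2,\qquad G_j=\{I_i\le\sigma_i^{\zeta-1}\text{ for all }i\le j\}.$$

The events $G_j$ decrease, and $G_j$ is determined by $v_0,\dots,v_{j-1}$. The event $G_0$ is certain, since $I_0\le1/2$. By considering the last $i\le j$ for which $G_i$ holds, we always have

$$\frac12\sum_{i\le j}\mathbf 1_{G_i}w_i\|\vartheta_i-\theta^*\|^2\le\sigma_j^{\zeta-1}.\tag{6}$$

Let $\mathbb Q$ be the law under which

$$v_j=\mathbf 1_{G_j}(\theta^*-\vartheta_j)+W_j/\sqrt{w_j}.$$

From now on, expectations are under $\mathbb Q$. Since $\sum_{i\le j}w_i=\sigma_j^{-2}$, identity (4) shows that $S_j=s^*+N_j+V_j$ on $G_j$, where

$$N_j(x)=\sigma_j^2\Big\langle\nabla f_x(\theta^*),\sum_{i\le j}\sqrt{w_i}\,W_i\Big\rangle,$$

$$V_j(x)=\sigma_j^2\sum_{i\le j}\mathbf 1_{G_i}\Big(\sqrt{w_i}\,\langle\nabla f_x(\vartheta_i)-\nabla f_x(\theta^*),W_i\rangle-w_iD_{\vartheta_i}(x)\Big).$$

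Both are defined on the whole probability space. As a random function of $x$, $N_j$ has the law of $\sigma_j\langle\nabla f_x(\theta^*),Z\rangle$.

By (6), the terms $D_{\vartheta_i}$ contribute at most $\Lambda\sigma_j^{1+\zeta}$ to $|V_j(x)|$. The rest of $V_j(x)$ has the form $\sum_i\langle a_i,W_i\rangle$, where $a_i$ is determined before $W_i$. Again by (6),

$$\sum_i\|a_i\|^2\le2\Lambda^2\sigma_j^{3+\zeta}\le2\Lambda^2\sigma_j^{2+2\zeta}.$$

This sum is sub-Gaussian with that variance bound, because $\exp\big(\lambda\sum_i\langle a_i,W_i\rangle-\frac{\lambda^2}2\sum_i\|a_i\|^2\big)$ has mean one for every $\lambda$. Consequently,

$$[N_j]\le C\sigma_j,\qquad[V_j]\le C\sigma_j^{1+\zeta}.\tag{7}$$

*Step 2: error and relative entropy.* Put $e_j=\mathbb E[\mathbf 1_{G_j}\mathcal R(\vartheta_{j+1})]$ and $U_j=N_j+V_j$. The right side of Lemma 9(a) is nonnegative for every $U$, so we may drop the indicator:

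$$(q-1)e_j\le\mathbb E\,\Gamma(qU_j)-q\,\mathbb E\,\Gamma(U_j).\tag{8}$$

Lemma 9(b) and (7) now give

$$e_j\le C\sigma_j^{1+\alpha}.\tag{9}$$

Define

$$\mathcal I_j=\frac12+\frac1\nu\sum_{i<j}w_{i+1}e_i .$$

Since the $G_j$ decrease, $\mathbb E[\mathbf 1_{G_{j-1}}I_j]\le\mathcal I_j$ for $j\ge1$. For the same reason, Lemma 8 gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\mathcal I_J$. As $w_{i+1}=(q^2-1)\sigma_i^{-2}$, estimate (9) yields

$$\mathcal I_j\le\frac12+C\sum_{i<j}\sigma_i^{\alpha-1}.\tag{10}$$

*Step 3: the guided run succeeds.* We have $\alpha\ge3\zeta/2$ and $3\zeta/2-1\le-1/4$. Summing a geometric series in (10) therefore gives $\mathcal I_j\le C\sigma_j^{3\zeta/2-1}$. By Markov's inequality,

$$\mathbb Q(G_J^c)=\sum_{j=1}^J\mathbb Q(G_{j-1}\setminus G_j)\le\sum_{j=1}^J\sigma_j^{1-\zeta}\,\mathcal I_j\le C\sigma_0^{\zeta/2}.$$

Choose $\bar\sigma$ so that this is at most $\delta/2$. By (9) and Markov's inequality, for a large enough $C$ the event $\{\mathrm{gap}(\vartheta_{J+1})\le C\sigma_J^{1+\alpha}\}$ has $\mathbb Q$-probability at least $1-\delta$. By Lemma 8, its true probability is at least

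$$\exp\Big(-\frac{\mathcal I_J+\log2}{1-\delta}\Big).$$

Together with (10), this proves the proposition for $\alpha\ne1$.

*Step 4: the constant for $\alpha=1$.* Here $\zeta=1/2$, and we keep the negative term in (8). Since $\Gamma$ is convex and nonnegative, for $0<\tau\le1$ we have

$$\Gamma(X+\tau Y)\le\Gamma(X)+\tau\Gamma(X+Y),\qquad\Gamma(X)\le\Gamma(X+\tau Y)+\tau\Gamma(X-Y).$$

Take $\tau=\sigma_j^{1/2}$, $X=\lambda N_j$ and $Y=\lambda V_j/\tau$, with $\lambda\in\{1,q\}$. By (7), $[X\pm Y]\le C\sigma_j$. Lemma 9(b) then gives

$$|\mathbb E\,\Gamma(\lambda U_j)-\phi(\lambda\sigma_j)|\le C\sigma_j^{5/2}.$$

Put $\sigma_{-1}=q\sigma_0$ and $p_j=\phi(\sigma_j)/\sigma_j^2$. By Lemma 9(c), $0\le p_j\le\rho H^2/2+C\sigma_j$. Since $q\sigma_j=\sigma_{j-1}$, inequality (8) gives

$$w_{j+1}e_j\le(q+1)(q^2p_{j-1}-qp_j)+C\sigma_j^{1/2}.$$

Consecutive terms nearly cancel:

$$\sum_{j=0}^{J-1}(q^2p_{j-1}-qp_j)\le q^2p_{-1}+q(q-1)\sum_{j=0}^{J-1}p_j\le C+q(q-1)J\,\frac{\rho H^2}2 .$$

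Thus $\mathcal I_J\le C+\frac12q(q^2-1)KJ$. Finally, $q^2-1\le2q^2\log q$ and $J\log q\le\log(1/\sigma_J)$. Hence $\mathcal I_J\le C+q^3K\log(1/\sigma_J)$. ∎

### Proof of Theorem 5

If $\alpha\neq1$, take $q=2$ and $\delta=1/2$. If $\alpha=1$, choose them so that $q^3K/(1-\delta)\le K+\gamma$. Set $\sigma_0=\bar\sigma$ and $k=\lceil28\mu R^2/(\nu\sigma_0^2)\rceil$. By Proposition 2, Explore$(k)$ returns a point within $\sigma_0$ of $\theta^*$ with probability at least a positive constant, and it uses a constant number of steps.

Start Anneal at this point, with the least $J\ge0$ for which the gap bound of Proposition 4 is at most $\varepsilon$. Then $J\le C\log(1/\varepsilon)$ and $1/\sigma_J\le C\varepsilon^{-1/(1+\alpha)}$. One run succeeds with probability at least $p$, where

$$\frac1p=\begin{cases}\exp\big(C\varepsilon^{-(1-\alpha)/(1+\alpha)}\big)&\text{if }\alpha<1,\\ C\varepsilon^{-(K+\gamma)/2}&\text{if }\alpha=1,\\ C&\text{if }\alpha>1.\end{cases}$$

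The best of $\lceil1/p\rceil$ runs succeeds with probability at least $1-1/e$. Each run takes $O(\log(1/\varepsilon))$ steps, and in the first two cases this factor is absorbed by the stated bounds. ∎

### Proof of Theorem 6

Let $0<\Delta\le\min\{\mu,(\Lambda-\mu)/2\}$ and $\lambda=\mu+\Delta$. We use base problems of the form

$$f^0_x(\theta)=\frac\lambda2\|\theta\|^2+\langle a_x,\theta\rangle,\qquad c(x)=c_0(x)-B,$$

with $a_x$ and $c_0$ bounded. The constant $B$ is so large that all scores, including those of the modified problems below, are positive on $\Theta$. The optimal policy of every model then defers mass exactly $b$. Let $F^0$ be the objective of the base problem.

**Lemma 10.** *Let $r>0$. Suppose that $\|\nabla f_x^0\|+\Delta r\le H$ on $\Theta$ and that $F^0$ has $M$ minimizers at pairwise distances greater than $2r$. If $\varepsilon<(1-b)\Delta r^2/6$, then $T(\varepsilon)\ge(M-2)/4$. If each of these minimizers satisfies the condition in (M), the same bound holds for $T_M(\varepsilon)$.*

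*Proof.* Let $\psi(v)=\Delta r^2p^3/6$, where $p=(1-\|v\|^2/r^2)_+$. This function is $C^2$ and has gradient $-\Delta p^2v$, of norm at most $\Delta r$. Its Hessian eigenvalues are $-\Delta p^2$ and $\Delta(4p-5p^2)$, which lie in $[-\Delta,\Delta]$.

For each of the $M$ minimizers $z$, the losses $f_x^z=f_x^0-\psi(\cdot-z)$ therefore satisfy (A). Their objective is

$$F^z=F^0-(1-b)\psi(\cdot-z).$$

It is minimized at $z$, and every point outside the open ball $B(z,r)$ has gap greater than $\varepsilon$. The scores at $z$ are shifted by a constant, so (M) is preserved.

Fix the random seed of an algorithm with $T$ steps and run it on the base problem. The trained models, the evaluation points and the output make up $2T+1$ points. Suppose none of them lies in $B(z,r)$. Then the run on $f^z$ is identical: values and gradients agree at these points, so each trained model still satisfies its first-order optimality condition. Hence the algorithm fails on $f^z$.

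The balls are disjoint, so the success probability averaged over $z$ is at most $(2T+1)/M$. This must be at least $1/2$. ∎

*Construction for (i) and (ii).* Take integers $n\ge1$ and $m\ge2$, and a mass $w>0$ with $nw\le b$ and $n(m-1)w\le1-b$. Put $d=nm$ and $H_0=H/4$. Let $\Theta$ be the ball of radius $2H_0/\lambda$ about the origin.

For each $i\le d$ there is an instance of mass $w$ with $a_x=H_0e_i$ and $c_0=0$, where $e_i$ is the $i$-th basis vector. Two further instances have $a_x=0$. One has mass $b-nw$ and $c_0=-B'$. The other has mass $1-b-n(m-1)w$ and $c_0=B'$.

For large $B'$, every model has an optimal policy that defers the first further instance and a set $S$ of $n$ coordinates. The loss of this policy is

$$\frac{(1-b)\lambda}2\|\theta\|^2+wH_0\sum_{i\notin S}\theta_i+\text{const},$$

with a constant independent of $S$. It is minimized at

$$z_S=-\omega\mathbf 1_{S^c},\qquad\omega=\frac{wH_0}{(1-b)\lambda},$$

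and $\|z_S\|\le\omega n(m-1)\le H_0/\lambda$. The minimum value does not depend on $S$, so every $z_S$ minimizes $F^0$.

Split the coordinates into $n$ blocks of size $m$, and consider the sets $S$ with one element in each block. By the Chernoff bound, a uniformly random such set agrees with a given one in more than $3n/4$ blocks with probability at most

$$\exp\big(-n\,\mathrm{kl}(3/4\,\|\,1/m)\big)\le m^{-n/6}.$$

Indeed, the binary relative entropy here exceeds $0.13$ for $m=2$, and it exceeds $\frac34\log m-0.57$ for $m\ge3$. Greedy selection, as in the Gilbert–Varshamov bound, gives $M\ge m^{n/6}$ sets that differ pairwise in at least $n/4$ blocks.

Their minimizers are at distance at least $\omega\sqrt{n/2}>2r$, where $r=\omega\sqrt n/3$. Also $\|\nabla f^0_x\|+\Delta r\le3H_0+H_0/3\le H$. Lemma 10 thus gives a lower bound of $(m^{n/6}-2)/4$ steps whenever

$$\varepsilon<\frac{\Delta H_0^2\,nw^2}{54(1-b)\lambda^2}.\tag{11}$$

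*Part (i).* Take $\Delta=\mu/2$, $w=b/n$ and $m=\lfloor1/b\rfloor$. The mass constraints hold, and the right side of (11) is at least $b^2H^2/(3888\mu n)$. Choose $n=\lfloor b^2H^2/(4000\mu\varepsilon)\rfloor$. If $\kappa$ is small, then $n$ is large enough that $\log T(\varepsilon)\ge\frac n{12}\log m$. Since $\log m\ge\frac14\log(e/b)$, part (i) follows.

*Part (ii).* Take $m=2$ and any admissible $\Delta$. At $z_S$, the scores of the $2n$ coordinate instances take two values that differ by $H_0\omega$, and their midpoint is a threshold. For large $B'$, the other two scores are farther than $u_0$ from it. So (M) holds as soon as

$$nw\le\rho\,(H_0\omega/2)^\alpha .$$

Since $\omega$ is proportional to $w$, this inequality and the mass constraints hold for $w=\kappa_1n^{-1/(1-\alpha)}$, with a small constant $\kappa_1>0$. The right side of (11) is then a constant times $n^{-(1+\alpha)/(1-\alpha)}$. Taking the largest $n$ allowed by (11) proves (ii).

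*Part (iii).* Since $d<K$, we can choose $\Delta$ so small that

$$H_0:=\sqrt{d(1-b)\lambda/\rho}<H.$$

Let $x=(e,\chi)$, where $e$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$ and $\chi$ is independent and uniform on $[0,1/\rho]$. Put $a_x=H_0e$ and $c_0(x)=\chi$. Let $\Theta$ be the ball about the origin of a radius $r_0>0$ satisfying $\rho H_0r_0<\min\{b,1-b\}$ and $H_0+(\lambda+\Delta)r_0\le H$. The scores of every model have density at most $\rho$, with or without a bump.

Write $Y=H_0\langle e,\theta\rangle$. Since $\mathbb E Y=0$, the optimal policy defers exactly when $\chi<b/\rho+Y$. Hence, up to additive constants,

$$F^0(\theta)=\frac{(1-b)\lambda}2\|\theta\|^2-\mathbb E\Big[(b+\rho Y)Y-\frac{(b+\rho Y)^2}{2\rho}\Big]=\frac12\Big((1-b)\lambda-\frac{\rho H_0^2}d\Big)\|\theta\|^2=0 .$$

So every point of $\Theta$ is a minimizer. Take $r^2=7\varepsilon/((1-b)\Delta)$, which gives $r\le r_0$ for small $\varepsilon$. By a volume comparison, a maximal set of points of $\Theta$ at pairwise distances greater than $2r$ has at least $(r_0/(2r))^d$ elements. Lemma 10 gives $T_M(\varepsilon)=\Omega(\varepsilon^{-d/2})$. ∎
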